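# On the seeds of the facets of the mixed–integer knapsack polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facets of the mixed–integer knapsack polyhedron are commonly derived by fixing most integer variables at their bounds, choosing a non–trivial facet of the restriction (a *seed*), and lifting it. We ask how many integer variables must be left free if all facets are to arise in this way. Suppose that the polyhedron is full–dimensional and that the integer variables have integer coefficients of absolute value at most $\Delta\ge 3$. We show that every non–trivial facet is obtained by exact superadditive lifting from a seed with $O(\Delta\log\Delta)$ integer variables, whatever the dimension, the bounds, the right hand side, and the continuous variables are. In the worst case at least $2\Delta-1$ variables are needed, even if arbitrary lifting is allowed. If the upper bounds of all integer variables are at least $\log\Delta$, the worst case is $\Theta(\Delta)$. Seeds with $o(\Delta)$ variables may leave an additive error of order $\Delta$, as the linear programming relaxation does.

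**Key words.** Mixed–integer programming – knapsack sets – superadditive lifting – subset sums

## 1. Introduction

We study how much of the convex hull of the mixed–integer knapsack set

$$K=\{(x,w)\in\mathbb Z_+^I\times\mathbb R_+^C:\ ax+gw\le b,\ \ x\le u,\ \ w\le v\}$$

can be recovered from restrictions with few integer variables. A *restriction* fixes each integer variable outside a set $T\subseteq I$ at one of its bounds and leaves the continuous variables free. A facet is *trivial* if it is defined by a bound or by the knapsack constraint. A *seed of size* $|T|$ is an inequality that defines a non–trivial facet of the convex hull of a restriction, where this hull is full–dimensional. A *lifting* of a seed is any valid inequality for $K$ that reduces to the seed when the fixed values are substituted.

Several important classes of cuts are liftings of very small seeds. Atamtürk [2] lifts seeds of size one with superadditive functions and obtains facets of $conv(K)$ that include those of Marchand and Wolsey [17]. He closes by proposing restrictions with a small number of integer variables as a source of further facets. Agra and Constantino [1] treat two integer variables. The inequalities of [2] have also been extended by mingling [4, 5] and carried over to concave constraints [16].

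We ask where this program ends: *how large must the seeds be for lifting to give all facets, and does superadditive lifting then suffice?* Let $a$ be integral and $\Delta=\max_i|a_i|$. We prove that every non–trivial facet of a full–dimensional $conv(K)$ is an exact superadditive lifting of a seed of size $O(\Delta\log 2\Delta)$. The size is $O(\Delta)$ if $u_i\ge\log\Delta$ for all $i$, or if the number of distinct coefficients $a_i$ is bounded. In both cases the order $\Delta$ is best possible. In general our upper and lower bounds differ by a factor of order $\log\Delta$.

The closest earlier result known to us is due to Hammer and Peled [13]. They derive the facets of every 0–1 knapsack polytope of capacity $b$ from a master polytope with $O(b\log b)$ variables. Our bound does not involve $b$, and it allows general integer variables, coefficients of both signs, and continuous variables. Weismantel [20] describes the 0–1 knapsack polytopes with two distinct weights. Balas and Zemel [6] obtain all facets of 0–1 knapsack polytopes by complementing and simultaneous lifting, where the coefficients need not be values of a lifting function. See [14] for a survey.

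Our proof uses exchange arguments from the study of proximity. The bound of Eisenbrand and Weismantel [10] confines an optimal solution of a knapsack problem to $O(\Delta^2)$ candidate items. Chen et al. [8], Bringmann [7], and Jin [15] use additive combinatorics to bound more finely how far an optimal solution is from the greedy one, and we borrow their method. A facet poses two further difficulties. We must keep enough optimal solutions to span it, and we must count the variables moved by all of these solutions together. We handle the first by discarding a solution only if it admits *two* compatible exchanges, since it is then an affine combination of three simpler solutions.

In Section 2 we give an example, recall superadditive lifting, and prove a lemma on subset sums. Section 3 contains the upper bound. In Section 4 we prove lower bounds, both for describing and for approximating $conv(K)$.

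Throughout, the $a_i$ are nonzero integers, $g_i\in\{-1,1\}$, the $u_i$ are positive integers or infinite, $b$ is rational, and the $v_i$ are rational or infinite. The set $C$ may be empty. We assume that $conv(K)$ is full–dimensional. We let $d\le\Delta$ be the number of distinct values $|a_i|$ and $\underline u=\min_i u_i$, with $1/\infty=0$. We write $e_i$ for a unit vector and $t^+=\max\{t,0\}$. Logarithms are to base two.

## 2. Preliminaries

We first show that a facet may have no seed other than itself, even if all variables are unbounded.

*Example 1.* For $m\ge2$ and bounds $4\le u_j\le\infty$, consider

$$\sum_{j=m}^{2m-1}jx_j-y\le 3m-\tfrac12,\qquad 0\le x\le u,\quad x\text{ integer},\quad y\ge0 .$$

The mixed–integer rounding inequality

$$\sum_{j=m}^{2m-1}jx_j-2y\le 3m-1\tag{1}$$

is tight exactly when $(\sum_j jx_j,\,y)$ is $(3m-1,0)$ or $(3m,\frac12)$. List the indices as $(j_1,\dots,j_m)=(m,2m-1,m+1,2m-2,\dots)$. The tight points correspond to the $m+1$ vectors

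$$3e_{j_1},\quad e_{j_1}+e_{j_2},\quad\dots,\quad e_{j_{m-1}}+e_{j_m},\quad 2e_{j_m}.$$

Suppose a linear function equals $\beta$ on all of them. Reading the list backwards shows that all its coefficients are $\beta/2$, and the first vector gives $\beta=0$. So the vectors are affinely independent and (1) defines a facet.

Fixing a variable at its upper bound leaves no tight point. Fixing $q\ge1$ variables at zero leaves at most $m-q$ tight points in a restriction of dimension $m-q+1$. Hence the only seed of (1) has size $m=(\Delta+1)/2$. □

### 2.1. Exact superadditive lifting

Let $(L,U,T)$ be a partition of $I$, where the variables in $L$ are fixed at zero and those in $U$ at their finite upper bounds. Put $z_i=x_i$, $\bar a_i=a_i$ for $i\in L$, and $z_i=u_i-x_i$, $\bar a_i=-a_i$ for $i\in U$. Let $\bar b=b-\sum_{i\in U}a_iu_i$. The lifting function of a seed $\pi_Tx_T+\mu w\le\bar\pi_0$ is

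$$\Phi(t)=\bar\pi_0-\max\{\pi_Tx_T+\mu w:\ a_Tx_T+gw\le\bar b-t,\ \ 0\le x_T\le u_T,\ \ 0\le w\le v,\ \ x_T\in\mathbb Z^T\},$$

with $\Phi(t)=\infty$ if the problem is infeasible. The inequality

$$\pi_Tx_T+\sum_{i\in L\cup U}\alpha_iz_i+\mu w\le\bar\pi_0\tag{2}$$

is valid for $K$ if and only if $\alpha z\le\Phi(\bar az)$ for all integer $z$ with $0\le z_i\le u_i$. In particular, every lifting satisfies $\alpha_i\le\Phi(\bar a_i)$.

**Definition 1.** *Let $D=\{\bar az:z\in\mathbb Z_+^{L\cup U}\}$. Inequality (2) is an exact superadditive lifting if there is a superadditive function $\phi:D\to\mathbb R$ with $\phi\le\Phi$ on $D$ and $\alpha_i=\phi(\bar a_i)=\Phi(\bar a_i)$ for all $i\in L\cup U$.*

This is the condition under which sequence independent lifting is known to give facets [3, 12, 21]. Such an inequality dominates every other lifting of its seed. Therefore sequential lifting produces it in every order.

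### 2.2. Common subset sums

For a multiset $P$ of integers, let $\Sigma(P)$ be the sum of its elements. We use Kneser's theorem in the following form [19, Chapter 4]. If $S$ is a nonempty subset of a finite abelian group and $N$ is the stabilizer of the $\nu$–fold sumset $\nu S=S+\dots+S$, then

$$|\nu S|\ge\nu|S+N|-(\nu-1)|N|.\tag{3}$$

We also use the fact that any $\gamma$ integers contain a nonempty subfamily whose sum is divisible by $\gamma$.

The next lemma is a variant of [7, Lemma 7]. It assumes high multiplicities and in return has no logarithmic factors. The use of Kneser's theorem follows Erdős and Graham [11], and the last part of the proof follows [7].

**Lemma 1.** *Let $W\le M$ and $s$ be positive integers, and let $J$ be a set of $k$ integers in $(W/2,W]$ with*

$$ks\ge24W,\qquad k^2s\ge16M .$$

*Let $P$ consist of $2s$ copies of each element of $J$, and let $Q$ be a multiset of integers in $[1,M]$ with $\Sigma(Q)\ge8WM/k$. Then there are disjoint $P_1,P_2\subseteq P$ and disjoint $Q_1,Q_2\subseteq Q$ with $\Sigma(P_1)=\Sigma(Q_1)>0$ and $\Sigma(P_2)=\Sigma(Q_2)>0$.*

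*Proof.* Let $\gamma=\gcd J$, $q=\max J$, and $\nu=\lceil2W/k\rceil$. Then $k\gamma\le W$ and $\nu\le3W/k\le s/8$.

We first show that every multiple of $\gamma$ is congruent modulo $q$ to a sum of $\nu$ elements of $J$, with repetitions allowed. The set $S\subseteq\mathbb Z_q$ of residues of $J$ has $k$ elements, contains zero, and generates $\gamma\mathbb Z_q$. Let $N$ be the stabilizer of $\nu S$. If $S\not\subseteq N$, then $|S+N|\ge\max\{k,2|N|\}$, and (3) gives $|\nu S|>\nu k/2\ge q$, which is impossible. So $S\subseteq N$, and hence $\nu S=\gamma\mathbb Z_q$.

Call a multiple $\sigma$ of $\gamma$ *good* if $\nu W\le\sigma\le4WM/k$. We show next that every good $\sigma$ is a sum that uses at most $s$ copies of each element of $J$. Set aside $4\nu\le s/2$ copies of each element. The other copies add up to more than $ksW/4\ge\sigma$. Subtract them from $\sigma$ one at a time until the remainder $\sigma'$ lies in $[\nu W,(\nu+1)W)$. Choose $\nu$ elements of $J$ whose sum is congruent to $\sigma'$ modulo $q$. This sum is at most $\nu W\le\sigma'$, and since $q>W/2$, at most $2\nu+1$ copies of $q$ complete it to $\sigma'$. As $3\nu+1\le4\nu$, the copies set aside suffice.

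Finally, every $Q'\subseteq Q$ with $\Sigma(Q')\ge4WM/k$ has a sub–multiset with a good sum. Indeed, split $Q'$ into blocks of at most $\gamma$ elements with sums divisible by $\gamma$, and a remainder of fewer than $\gamma$ elements. Each block, as well as the remainder, has sum at most $\gamma M\le WM/k$. So the blocks add up to at least $3WM/k\ge\nu W$. Taking blocks until their sum first reaches $\nu W$ gives a good sum.

Apply the last statement to $Q$ to get $Q_1$, and to $Q\setminus Q_1$ to get $Q_2$. Represent their sums in the two halves of $P$. □

## 3. Small seeds for the facets of *conv*(*K*)

In this section we fix an inequality

$$\pi x+\mu w\le\pi_0\tag{4}$$

that defines a non–trivial facet of $conv(K)$. We negate the variables that have a negative coefficient in the knapsack constraint. Then $1\le a_i\le\Delta$ and $g_i=1$, and the bounds of the integer variables read $l_i\le x_i\le h_i$ with $h_i-l_i=u_i$. Every variable still has at least one finite bound. Two integer variables are *twins* if $(a_i,\pi_i)=(a_k,\pi_k)$.

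### 3.1. Reduced vectors

By Meyer's theorem [18], a feasible mixed–integer program with rational data is bounded if and only if its linear programming (LP) relaxation is, and then its optimum is attained. So $\pi x+\mu w$ is maximized over the LP relaxation of $K$ at a vertex $(x^*,w^*)$.

At most one variable of this vertex is strictly between its bounds. Optimality gives $\pi_i/a_i\le\pi_k/a_k$ whenever $x_i^*<h_i$ and $x_k^*>l_k$. Hence we can write $I=\{1,\dots,n\}$ and choose $\ell\in I$ so that

$$\frac{\pi_1}{a_1}\ge\dots\ge\frac{\pi_n}{a_n},\qquad x_i^*=h_i\ \ (i<\ell),\qquad x_i^*=l_i\ \ (i>\ell).\tag{5}$$

Let $x^0=\lfloor x^*\rfloor$. For $i\ne\ell$, the bound of $x_i$ other than $x_i^0$ is its *far bound*. Dropping far bounds does not affect the optimality of $(x^*,w^*)$, because they are not tight there.

Let $X$ be the set of integer vectors that satisfy all bounds except possibly the far ones. For $x\in X$ put $z_i=|x_i-x_i^0|$ and

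$$\Psi(x)=\sum_{i\in I}\big(|i-\ell|+1\big)\,a_iz_i .$$

We say that $x$ has $(x_i-x_i^0)^+$ *up–steps* and $(x_i^0-x_i)^+$ *down–steps* in variable $i$, each of weight $a_i$. Let $P^+(x)$ and $P^-(x)$ be the multisets of the weights of all up–steps and all down–steps. Thus $\Sigma(P^+(x))-\Sigma(P^-(x))=a(x-x^0)$.

A *class* is the set of variables with a given coefficient $a_i$ on one side of $\ell$, either $i<\ell$ or $i>\ell$. We call $x$ *packed* if, for all $i,k$ in the same class with $|i-\ell|<|k-\ell|$, the inequality $z_k>0$ implies $z_i=u_i$.

A vector $\delta\in\mathbb Z^n$ is a *reduction* of $x$ if

$$a\delta=0,\qquad\pi\delta\ge0,\qquad\Psi(x+\delta)<\Psi(x),$$

and $x+\delta$ satisfies every bound that $x$ satisfies. A pair $\delta^1,\delta^2$ is a *double reduction* if $\delta^1$, $\delta^2$, and $\delta^1+\delta^2$ are all reductions of $x$.

*Remark 1.* Up–steps occur only for $i\ge\ell$ and down–steps only for $i\le\ell$. By (5), undoing up–steps and down–steps of the same positive total weight is therefore a reduction. Two such cancellations on disjoint sets of steps form a double reduction.

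**Definition 2.** *A vector $x\in X$ is reduced if it is packed, satisfies $|a(x-x^0)|<3\Delta$, and has no double reduction.*

In particular, $x^0$ is reduced. For $p=(x,w)$ we write $\Psi(p)=\Psi(x)$.

**Lemma 2.** *Let $K'$ be obtained from $K$ by dropping any set of far bounds, and let $p=(x,w)$ maximize $\pi x+\mu w$ over $K'$. If $x$ is not reduced, then one of the following holds:*

(i) *there is a maximizer $q$ with $\Psi(q)<\Psi(p)$ and $q-p=(e_i-e_k,0)$ for two twins $i,k$;*

(ii) *$p=q^1+q^2-q^3$ for three maximizers with $\Psi(q^m)<\Psi(p)$, $m=1,2,3$.*

*Proof.* Suppose that $x$ is not packed, and let $i,k$ violate the condition. Then $z_k>0$, and either $z_i<u_i$ or the far bound of $x_i$ has been dropped. So we may decrease $z_k$ and increase $z_i$ by one. This decreases $\Psi$ and, by (5), does not decrease the objective. Since $p$ is optimal, $\pi_i=\pi_k$, and (i) holds.

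If $x$ has a double reduction, then (ii) holds with $q^1=(x+\delta^1,w)$, $q^2=(x+\delta^2,w)$, and $q^3=(x+\delta^1+\delta^2,w)$.

Now suppose that $a(x-x^0)\ge3\Delta$, so that $t=a(x-x^*)>2\Delta$. Regard the slack of the knapsack constraint as one more continuous variable, with objective coefficient zero. Then $g(w^*-w)=t$. Choose two up–steps of $x$, in variables $i_1$ and $i_2$ (possibly equal), and put

$$\eta^m=\Big(-e_{i_m},\ \frac{a_{i_m}}{t}(w^*-w)\Big),\qquad m=1,2 .$$

Since $a_{i_1}+a_{i_2}\le t$, the points $p+\eta^1$, $p+\eta^2$, and $p+\eta^1+\eta^2$ belong to $K'$, and they have smaller $\Psi$ than $p$. As $x_{i_m}>x^*_{i_m}$, the point $(x^*,w^*)-\varepsilon\eta^m$ is in the LP relaxation of $K'$ for small $\varepsilon>0$. Hence $(\pi,\mu)\eta^m\ge0$, and (ii) holds. If $a(x-x^0)\le-3\Delta$, the same argument applies with two down–steps and $\eta^m=(e_{i_m},\,a_{i_m}(w^*-w)/|t|)$. □

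### 3.2. The variables moved by reduced vectors

Consider the side $i>\ell$; the other side is symmetric. We refer to the class with coefficient $j$ as class $j$. Its *units* are the pairs $(i,m)$ with $i$ in the class and $1\le m\le u_i$, in lexicographic order. A vector $x$ *uses* $(i,m)$ if $z_i\ge m$. A packed vector uses an initial segment of the units of each class. Let $r_j$ be the largest number of units of class $j$ used by a reduced vector.

The next lemma is the central estimate. Note that different classes may attain $r_j$ at different vectors.

**Lemma 3.** (i) *If $x$ is reduced, then no integer occurs $5\Delta$ times in $P^+(x)$ or in $P^-(x)$. In particular, $r_j<5\Delta$.*

(ii) $\sum_jr_j\le7\Delta+3456\,\Delta(2+\log\Delta)$.

*Proof.* (i) Suppose $j$ occurs $5\Delta$ times in $P^+(x)$. Then $\Sigma(P^-(x))>5\Delta j-3\Delta\ge2\Delta j$, so $P^-(x)$ has more than $2j$ elements. It therefore has two disjoint nonempty parts, each with at most $j$ elements and with sum divisible by $j$. Each sum is matched by at most $\Delta$ copies of $j$. By Remark 1, $x$ has a double reduction, a contradiction. The case of $P^-(x)$ is symmetric.

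(ii) For powers of two $1\le W<2\Delta$ and $1\le s<\Delta$, let

$$J=J(W,s)=\{j:\ W/2<j\le W,\ \ 8s\le r_j<16s\}.$$

By (i), every class with $r_j\ge8$ lies in one of these sets. We claim that

$$|J|\,s\le48W+6\sqrt{\Delta s}.\tag{6}$$

Assume $J\neq\emptyset$. For $j\in J$, let $i_j$ be the variable that owns the $4s$–th unit of class $j$. Choose $j^*\in J$ with the largest $i_j$, and a reduced vector $x$ that uses at least $8s$ units of class $j^*$. Call $j\in J$ *light* if $x$ uses at most $2s$ of its units, and *heavy* otherwise.

Suppose there are $k$ light classes and $ks\ge24W$. Let $P$ consist of the weights of units $2s+1,\dots,4s$ of the light classes. These units are unused, and their variables have index smaller than $i_{j^*}$. Let $Q$ consist of the weights of units $4s+1,\dots,8s$ of class $j^*$. These units are used, and their variables have index at least $i_{j^*}$. We have $k^2s\ge16W$ and $\Sigma(Q)>2sW\ge8W^2/k$, so Lemma 1 applies with $M=W$.

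For $m=1,2$, let $\delta^m$ add one to the variable of each unit in $P_m$ and subtract one from the variable of each unit in $Q_m$. Each of $\delta^1$, $\delta^2$, and $\delta^1+\delta^2$ moves weight from indices at least $i_{j^*}$ to indices strictly between $\ell$ and $i_{j^*}$. So it decreases $\Psi$ and, by (5), does not decrease $\pi x$. It adds only unused units and removes only used ones, so it violates no new bound. This is a double reduction, a contradiction. Hence the number $k$ of light classes satisfies $ks<24W$.

Suppose next that there are $k$ heavy classes, with $ks\ge24W$ and $k^2s\ge32\Delta$. Then $P^+(x)$ contains $2s$ copies of each heavy $j$. Using $k\le W$, we get

$$\Sigma(P^-(x))>ksW-3\Delta\ge\frac{32\Delta W}{k}-\frac{3\Delta W}{k}\ge\frac{16\Delta W}{k}.$$

Lemma 1 applies with $Q=P^-(x)$ and $M=2\Delta$, and Remark 1 again gives a double reduction. Hence the number $k$ of heavy classes satisfies $ks<24W$ or $ks<\sqrt{32\Delta s}$. This proves (6).

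Each of $W$ and $s$ takes at most $2+\log\Delta$ values. Moreover, $\sum_WW<4\Delta$ and $\sum_s\sqrt{\Delta s}<4\Delta$. Therefore

$$\sum_jr_j\le7\Delta+16\sum_{W,s}\big(48W+6\sqrt{\Delta s}\big)\le7\Delta+3456\,\Delta(2+\log\Delta).\qquad\square$$

Let $T_0$ consist of $\ell$ and all $i$ such that $x_i\ne x_i^0$ for some reduced $x$. Since reduced vectors are packed, class $j$ contributes at most $1+r_j/\underline u$ variables to $T_0$. Applying Lemma 3 on both sides of $\ell$ gives

$$|T_0|=O\Big(d+\frac{\Delta}{\underline u}\min\{d,\log2\Delta\}\Big).\tag{7}$$

### 3.3. Construction of the seed

**Theorem 1.** *There is an absolute constant $c$ with the following property. If $a$ is integral and $conv(K)$ is full–dimensional, then every inequality that defines a non–trivial facet of $conv(K)$ is an exact superadditive lifting of a seed of size at most*

$$c\Big(d+\frac{\Delta}{\underline u}\min\{d,\log2\Delta\}\Big)\le2c\,\Delta\log2\Delta .$$

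*Proof.* Let $H$ be the hyperplane of (4) and $F=K\cap H$, so that $\operatorname{aff}(F)=H$. Let $F_0$ be the set of points of $F$ whose integer part is reduced. A *type* is a maximal set of mutual twins, possibly a singleton. For a type $\tau$ we write $x(\tau)=\sum_{i\in\tau}x_i$. Let $V$ be the space of vectors $(x,0)$ with $x(\tau)=0$ for all types. It is parallel to $H$. Lemma 2 with $K'=K$ and induction on $\Psi$ give

$$H=\operatorname{aff}(F_0)+V.\tag{8}$$

If a type $\tau$ is disjoint from $T_0$, then $x(\tau)$ is constant on $F_0$, and hence on $H$ by (8). As $H$ is a hyperplane, this happens for at most one type. So there are at most $|T_0|+1$ types.

*Choice of $T$.* Let $\tau$ be a type with $|\tau|\ge2$. We claim that some $p^\tau\in F_0$ satisfies

$$l(\tau)<x(\tau)<h(\tau).\tag{9}$$

If no point of $F$ satisfied (9), then the subvector $x_\tau$ would equal $l_\tau$ or $h_\tau$ throughout $F$. The projection of $H$ on these coordinates would be a point or a line with a positive direction vector. This is impossible, because $H$ is parallel to $e_i-e_k$ for $i,k\in\tau$.

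So let $p^\tau\in F$ satisfy (9) with $\Psi$ smallest. Case (i) of Lemma 2 cannot occur for $p^\tau$, as it preserves $x(\tau)$. In case (ii), each $q^m$ would have $x(\tau)\in\{l(\tau),h(\tau)\}$, and then $q^1+q^2-q^3$ would violate (9). Hence $p^\tau\in F_0$, as claimed.

Each variable is above its lower bound or below its upper bound. By (9), we can therefore choose distinct $i_\tau,k_\tau\in\tau$ with $x_{i_\tau}>l_{i_\tau}$ and $x_{k_\tau}<h_{k_\tau}$ at $p^\tau$. Let $T$ consist of $T_0$, all these pairs, and the variables of all singleton types. Then $|T|\le3|T_0|+2$, which is within the stated bound by (7). Fix $x_i$ at its bound $x_i^0$ for every $i\notin T$. Let $F_T$ and $H_T$ be the sets of points of $F$ and $H$ with these values. Note that $F_0\subseteq F_T$.

*The restricted inequality is a seed.* Since $T$ meets every type, $(\pi_T,\mu)\ne0$, and $H_T$ is a hyperplane in the space of the restriction.

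Let $|\tau|\ge2$. At $p^\tau$ we can move a unit from $i_\tau$ to $k_\tau$. For any other $i\in T\cap\tau$, we can move a unit from $i_\tau$ to $i$ or from $i$ to $k_\tau$. These moves stay in $F_T$, and they connect all variables of $T\cap\tau$. Hence $\operatorname{aff}(F_T)$ is parallel to every vector of $V$ that vanishes outside $T$. By (8), each point of $H_T$ is the sum of a point of $\operatorname{aff}(F_0)$ and such a vector. Thus $\operatorname{aff}(F_T)=H_T$.

If $(\pi_T,\mu)$ has only one nonzero entry, then so does $(\pi,\mu)$, because $T$ contains all singleton types and two variables of every other type. If $(\pi_T,\mu)$ is a multiple of $(a_T,g)$, then $(\pi,\mu)$ is a multiple of $(a,g)$. Since (4) is non–trivial, $H_T$ is therefore the hyperplane neither of a bound nor of the knapsack constraint.

Take a variable with a nonzero entry in $(\pi_T,\mu)$. By the preceding paragraph, it exceeds its lower bound at some point of $F_T$. Decreasing it there gives a point of the restriction outside $H_T$. So the restriction is full–dimensional, and (4) restricts to a seed.

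*The lifting is exact and superadditive.* Write (4) in the form (2). Let $i\notin T$ have type $\tau$. At $p^\tau$, move a unit from $i_\tau$ to $i$ if $x_i^0=l_i$, and from $i$ to $k_\tau$ otherwise. This gives a point of $F$ with $z_i=1$ and with all other variables outside $T$ at their fixed values. Hence $\alpha_i=\Phi(\bar a_i)$.

Now let $K'$ be obtained from $K$ by dropping the far bounds of all variables outside $T$. The maximum of $\pi x+\mu w$ over $K'$ is attained, since the LP relaxation of $K'$ is bounded. By Lemma 2, a maximizer with smallest $\Psi$ has a reduced integer part. It agrees with $x^0$ outside $T_0$, so it belongs to $K$. Thus (4) is valid for $K'$, that is,

$$\alpha z\le\Phi(\bar az)\qquad\text{for all }z\in\mathbb Z_+^{L\cup U}.\tag{10}$$

For $t\in D$ define

$$\phi(t)=\sup\{\alpha z:\ \bar az=t,\ z\in\mathbb Z_+^{L\cup U}\}.$$

This is finite, because (5) gives $\alpha_i\le(\pi_\ell/a_\ell)\bar a_i$. The function $\phi$ is superadditive by construction, and $\phi\le\Phi$ by (10). Finally, $\alpha_i\le\phi(\bar a_i)\le\Phi(\bar a_i)=\alpha_i$. □

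*Remark 2.* By (10), each facet–defining inequality remains valid if all but $O(\Delta\log2\Delta)$ integer variables keep only one suitably chosen bound.

The general bound of Cook et al. [9] on the coefficients of an integer hull grows with the dimension. For a single constraint, the dimension can be removed from the bound.

**Corollary 1.** *Under the assumptions of Theorem 1, the coefficients $\pi_i$ of a non–trivial facet take $O(\Delta\log2\Delta)$ distinct values. If $C=\emptyset$, they can be scaled to integers of absolute value at most $2^{O(\Delta\log^22\Delta)}$.*

*Proof.* The number $N$ of types is at most $|T_0|+1$, which proves the first statement. Let $C=\emptyset$. By (8), the images of $F_0$ under $x\mapsto(x(\tau))_\tau$ span a hyperplane of $\mathbb R^N$, whose normal lists the coefficients of the types. By Lemma 3 (i), two such images differ by less than $10\Delta$ in each coordinate. Cramer's rule gives an integer normal with entries of absolute value at most $N!\,(10\Delta)^N$. □

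## 4. Lower bounds

Example 1 and Theorem 1 show that the worst–case seed size is $\Theta(\Delta)$ when $\underline u\ge\log\Delta$. In this section we show that small seeds may also give weak relaxations. Both results hold for *all* liftings, whether sequential, simultaneous, or approximate.

### 4.1. Two distinct coefficients

Let $\Delta\ge3$, $N=12\Delta+3$, and $b=N(2\Delta-1)/2$. Consider

$$K_1=\{(x,y)\in\{0,1\}^{2N}\times\mathbb R_+:\ ax-y\le b\},$$

where one group of $N$ variables has coefficient $\Delta$ and the other has coefficient $\Delta-1$. Since $2b$ is odd, $ax-2y\le b-\frac12$ is valid for $K_1$. Over the LP relaxation, $ax-2y$ attains its maximum $b$ at $\hat p=(\frac12\mathbf 1,0)$.

**Theorem 2.** *The point $\hat p$ satisfies every lifting of every seed of $K_1$ of size less than $2\Delta-1$. Hence these inequalities close none of the integrality gap for the objective $ax-2y$, and some non–trivial facet of $conv(K_1)$ has no seed of size less than $2\Delta-1$.*

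*Proof.* Consider a valid inequality that $\hat p$ violates. Its coefficient of $y$ is not positive, since $y$ is unbounded. It is not zero either, since the inequality would then hold on the whole unit cube. So we may write it as $\pi x-y\le\pi_0$, with $\varepsilon=\pi\mathbf 1-2\pi_0>0$.

Substitute $\xi=2x-\mathbf 1\in\{-1,1\}^{2N}$. Then $a\xi=2(ax-b)$ is odd, and validity reads $\pi\xi+\varepsilon\le(a\xi)^+$. Applying this to $\xi$ and $-\xi$ gives

$$(a-\pi)\xi\ge\varepsilon\quad\text{and}\quad\pi\xi\ge\varepsilon\qquad\text{whenever }a\xi>0,\tag{11}$$

and tight points correspond to equalities in (11).

Let $t=a\xi\ge3$, and write $\sigma(S)=\sum_{i\in S}a_i\xi_i$. We claim that there are disjoint index sets $S_1,S_2$ with $t/4<\sigma(S_m)<t/2$.

If $t>4\Delta$, collect indices until the sum first exceeds $t/4$, and repeat this with the remaining indices.

If $t\le4\Delta$, compare the sums of $\xi$ over the two groups. The larger is positive, and the smaller is at most $t/(2\Delta-1)<3$. So one group has at least $6\Delta$ entries $+1$ and the other has at least $6\Delta$ entries $-1$. Let $\sigma_0=(t-1)/2<2\Delta$ and $q=3(\Delta-1)-\sigma_0\geq 0$. Then

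$$\sigma_0=\sigma_0\Delta-\sigma_0(\Delta-1)=(q+3)(\Delta-1)-q\Delta .$$

Each representation uses at most $3\Delta$ entries of each sign, so one of them can be realized twice on disjoint sets. As $t/4<\sigma_0<t/2$, the claim follows.

Let $S_3$ consist of the remaining indices, so that also $\sigma(S_3)<t/2$. Let $\xi^m$ be $\xi$ with the signs on $S_m$ reversed. Then $a\xi^m=t-2\sigma(S_m)>0$ and $\xi=\xi^1+\xi^2+\xi^3$. Hence both left hand sides in (11) are at least $3\varepsilon$ at $\xi$. We conclude that every tight point has $ax=b\pm\frac12$.

Now suppose that the inequality has a seed on $T$. Then $T\ne\emptyset$, and the vectors $x_T$ of the tight points in the restriction affinely span $\mathbb R^T$. If $T$ lay within one group, the values of $ax$ at these points would differ by multiples of $\Delta$ or of $\Delta-1\ge2$. They would then all be equal, a contradiction.

So $T$ meets both groups, and the numbers of ones in the two groups form at least three distinct pairs at these points. Two of the pairs have the same value of $ax$, and so they differ by a nonzero integer multiple of $(\Delta-1,-\Delta)$. Therefore $|T|\ge2\Delta-1$. □

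### 4.2. Additive approximation

The gap in Theorem 2 is small compared with $\Delta$. To see how large a gap can be, consider any set $K$ with a constraint $ax-y\le b$ and an unbounded $y\ge0$. If $(x,y)$ is in the LP relaxation, then $(x,y+\Delta)\in conv(K)$. Indeed, $x$ is a convex combination of points within the bounds that have the same value $ax$ and at most one fractional coordinate. Rounding that coordinate changes $ax$ by at most $\Delta$.

Thus the LP relaxation has error at most $\Delta$ in $y$. We show that, in the worst case, seeds of size $o(\Delta)$ improve on this by no more than a constant factor. For a positive integer $M$, let $t(x)=13x_1+9x_2+6x_3+17x_4$ and

$$K_2=\Big\{(x,\zeta,y)\in\mathbb Z_+^4\times\{0,1\}^{3M}\times\mathbb R_+:\ Mt(x)+\sum_i\zeta_i-y\le18M\Big\},$$

so that $\Delta=17M$. Let $\hat x=\frac14(1,2,3,1)$ and $\hat\zeta=\frac12\mathbf 1$. The point $(\hat x,\hat\zeta,0)$ satisfies the knapsack constraint with equality.

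**Theorem 3.** *If $(\hat x,\hat\zeta,y)\in conv(K_2)$, then $y\ge\Delta/102$. On the other hand, for every $k$ the point $(\hat x,\hat\zeta,k/2)$ satisfies every lifting of every seed of $K_2$ of size at most $k$.*

*Proof.* The inequality

$$Mt(x)+\sum_i\zeta_i-18M+2Mx_1\le3y\tag{12}$$

is valid for $K_2$. This is clear if $x_1=0$. If $x=e_1$, the left hand side is at most zero. In all other cases $t(x)-18\ge x_1$, so $y\ge Mx_1$, and (12) follows from the knapsack constraint. At $(\hat x,\hat\zeta)$, inequality (12) gives $y\ge M/6=\Delta/102$.

Now take a lifting of a seed of size at most $k$. Its coefficient of $y$ is negative, since otherwise the seed would be implied by the bounds. Write it as $\pi x+\rho\zeta-y\le\pi_0$.

As the seed is non–trivial, the restriction has a tight point $p$ with positive knapsack slack and a tight point $q$ with $y>0$. At tight points $y$ is as small as possible, and the data are integral. So the slack of $p$ is at least one, and $y\ge1$ at $q$. If $\zeta_i$ is fixed at zero, raising it at $p$ shows that $\rho_i\le0$. If $\zeta_i$ is fixed at one, lowering both $\zeta_i$ and $y$ by one at $q$ shows that $\rho_i\ge1$. Thus at most $k$ coefficients $\rho_i$ lie in $(0,1)$. With $S=\{i:\rho_i\ge1\}$ and $s=|S|$, it follows that

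$$\rho\hat\zeta\le\sum_{i\in S}\rho_i-\frac s2+\frac k2.\tag{13}$$

Taking $\zeta$ to be the incidence vector of $S$, validity gives

$$\pi x+\sum_{i\in S}\rho_i-\pi_0\le\big(Mt(x)+s-18M\big)^+\qquad\text{for all }x\in\mathbb Z_+^4.\tag{14}$$

If $s\le M$, average (14) over $e_1,\ 2e_2,\ 3e_3,\ e_4$, where the right hand sides are $0,\ s,\ s,\ 0$. If $M\le s\le3M$, average it over $e_1+e_3,\ e_2+e_3,\ e_2+e_3,\ e_4$, where they are $s+M,\ 0,\ 0,\ s-M$. In both cases the four points have mean $\hat x$ and the right hand sides have mean $s/2$. Together with (13), this yields $\pi\hat x+\rho\hat\zeta-k/2\le\pi_0$. □

## 5. Concluding remarks

For integer coefficients of absolute value at most $\Delta$, restriction followed by superadditive lifting gives every non–trivial facet of a full–dimensional mixed–integer knapsack polyhedron from seeds of size $O(\Delta\log2\Delta)$. No seed size independent of $\Delta$ suffices, either to describe the polyhedron or to approximate it within $o(\Delta)$. Theorem 1 is an existence statement, and it does not say how to choose a seed that cuts off a given point.

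We have not determined the exact order for small upper bounds. With 0–1 integer variables, the worst–case seed size lies between $2\Delta-1$ and $O(\Delta\log\Delta)$. The logarithm arises in Lemma 3, which bounds the classes of each size separately. We expect that comparing tight points across different sizes would remove it.
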